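\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\dom}{\operatorname{dom}}

\begin{document}
\title{The sweeping sparse Kaczmarz method with surrogate hyperplane:
regularized basis pursuit at the rate of its condition number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard rates of sparse Kaczmarz methods deteriorate polynomially with the ratio of the shrinkage threshold to the smallest nonzero entry of the solution. A sweeping scheme is proposed, in which the threshold is lowered and then doubled back to its original value. It is proved that the residual is halved with $O(\kappa)$ matrix--vector products times one logarithmic factor, where the condition number $\kappa$ measures only the sensitivity of the solution to the right-hand side. The result holds for every matrix and every strongly convex objective. Neither sharpness nor a dual error bound is assumed, $\kappa$ need not be known, and the dependence on $\kappa$ is optimal. For separable objectives, $\kappa$ is at most a condition number $\tilde\kappa$ of the matrix alone. Consequently, linear programs in a box are solved to accuracy $\varepsilon$ with $O(\tilde\kappa\log^2(\tilde\kappa/\varepsilon))$ products, whatever their costs, bounds and right-hand sides.
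\end{abstract}

\section{Introduction}
\quad This paper concerns the number of passes over a matrix $A\in\mathbb{R}^{m\times n}$ that are needed to solve the regularized basis pursuit problem
\begin{equation}\label{bp}
\min_{x\in\mathbb{R}^n}\ \lambda\|x\|_1+\frac12\|x\|^2,\quad \text{s.t.}\quad Ax=b,
\end{equation}
where $\lambda>0$ and $\|\cdot\|$ is the Euclidean or spectral norm. The analysis covers the more general problem
\begin{equation}\label{gen}
\min_{x\in\mathbb{R}^n}\ f(x),\quad \text{s.t.}\quad Ax=b,
\end{equation}
where $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is proper, closed and $1$-strongly convex. Examples include low-rank recovery, entropy maximization and regularized linear programming.

For linear equations, the speed of iterative methods is governed by the sensitivity of the solution. The norm $\|A^\dagger\|$ bounds the amplification of an error in $b$, and it also determines the rate of the randomized Kaczmarz method \cite{SV}. The sparse Kaczmarz method \cite{LWSM,LSW} extends this iteration to \eqref{bp}. Its linear convergence was established by Sch\"opfer and Lorenz \cite{SL}, following the analysis of the linearized Bregman method by Lai and Yin \cite{LY}. Wang, Yin and Zhao \cite{WYZ} combined the rows into a surrogate hyperplane. With the residual as the weight vector, they showed that the Bregman distance to the solution $\hat x$ contracts by the factor $1-1/(2\tilde\kappa^2\varrho)$, where
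\begin{equation}\label{old}
\tilde\kappa=\frac{\|A\|}{\tilde\sigma_{\min}(A)},\qquad \varrho=1+\frac{2\lambda}{|\hat x|_{\min}}.
\end{equation}
Here $\tilde\sigma_{\min}(A)$ is the least nonzero singular value among all column submatrices of $A$, and $|\hat x|_{\min}$ is the least nonzero entry of $\hat x$ in absolute value.

The factor $\varrho$ reflects long periods of stagnation, which the kicking technique \cite{OMDY} was designed to shorten. Momentum has been studied in \cite{LW,ZZWZ,TNL}, and with restarts it reduces $\tilde\kappa^2\varrho$ to its square root \cite{TNL}. Restarted first-order methods also converge linearly under sharpness conditions \cite{RBA,Col,AHLL}. These conditions require more than a stable solution. For $A=(1,1-\epsilon)$, the $\ell_1$ norm grows along the feasible line with a slope of order $\epsilon$ only, although $\tilde\kappa$ stays bounded as $\epsilon\to0$. For linear programs, Cole, Hertrich, Tao and V\'egh \cite{CHTV} obtained a logarithmic dependence on the data, at the price of a higher polynomial in the dimensions and the circuit imbalance. This raises the question of whether sensitivity alone governs the cost of \eqref{gen}, as it does for linear equations.

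The question is answered affirmatively in this paper. Let $X(c)$ be the solution of \eqref{gen} with right-hand side $c$, and let
\begin{equation}\label{kap}
\kappa=\|A\|\ \sup_{c\ne b}\frac{\|X(c)-X(b)\|}{\|c-b\|}.
\end{equation}
A sweeping method is constructed that halves the residual with $O(\kappa)$ matrix--vector products times one logarithmic factor. Only perturbations no larger than the current residual level enter the bound, and the data may be noisy (Theorem \ref{main}). For \eqref{bp} it is shown that $\kappa\le\tilde\kappa$, and the cost $\tilde\kappa^2\varrho$ of \cite{WYZ} is replaced by $\kappa\log(1+\varrho)$ (Theorem \ref{thmbp}). By a lower bound of Derezi\'nski, Epperly and Meyer \cite{DEM}, this is optimal apart from the logarithm.

Several ingredients of the method are classical. Each stage is a step of the proximal method of multipliers \cite{Roc}, or of the Bregman iteration \cite{YOGD}, with a fixed primal center as in Nesterov's smoothing \cite{Nes}. It is stopped by a relative error test in the spirit of \cite{ES}. Geometrically increasing regularization was used to make gradients small in \cite{AZ,LOZ}. The new ingredient is a monotone quantity, given in Lemma \ref{mono}, which permits the smoothing to be removed completely without any accumulation of error over the stages.

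The remaining sections are arranged as follows. Section \ref{sec:2} constructs the sweep and establishes its monotonicity. Section \ref{sec:3} gives three implementations and their convergence theory. Section \ref{sec:4} treats linear programming, compressed sensing and optimality, and Section \ref{sec:5} concludes the paper.

\section{The sweeping surrogate hyperplane method}\label{sec:2}
\quad This section recalls some convex analysis and shows that no choice of the weight vector alone removes the stagnation. The sweep is then introduced and analyzed. Throughout, $A\neq0$, arithmetic is exact, and the constants in $O(\cdot)$ are absolute.

Let $\phi$ be proper, closed and $\tau$-strongly convex. The following facts are standard \cite{RW}. The conjugate $\phi^*$ has a $1/\tau$-Lipschitz gradient, $z=\nabla\phi^*(p)$ is equivalent to $p\in\partial\phi(z)$, and
\begin{equation}\label{sm}
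\langle p-p',z-z'\rangle\ge\tau\|z-z'\|^2\quad\text{for } p\in\partial\phi(z),\ p'\in\partial\phi(z').
\end{equation}
In particular, $z=\nabla\phi^*(A^Tv)$ minimizes $\phi(\cdot)-\langle v,A\,\cdot\rangle$. Hence it also minimizes $\phi$ on the set $\{x\mid Ax=Az\}$.

Fix a reference vector $\hat x\in\dom f$ and put $\xi=b-A\hat x$. The main case is that of \emph{exact data}, in which $\hat x=X(b)$ and $\xi=0$. A nonzero $\xi$ represents noise. For $\delta>0$, define
$$
\omega(\delta)=\sup\{\|X(c)-\hat x\|\mid c\in A(\dom f),\ \|c-b\|\le\delta\},
\qquad
\kappa(\delta)=\max\Big\{1,\frac{\|A\|\,\omega(\delta)}{\delta}\Big\}.
$$
Thus $\kappa(\delta)$ is the condition number for perturbations of size $\delta$. For exact data, it does not exceed the number $\kappa$ in \eqref{kap}.

A dual vector $y\in\mathbb{R}^m$ determines the point $x=\nabla f^*(A^Ty)$, which satisfies $x=X(Ax)$. The Bregman distance from $x$ to $\hat x$ is
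\begin{equation}\label{D}
D(y)=f(\hat x)-f(x)-\langle y,A(\hat x-x)\rangle
=\max_z\{f(\hat x)-f(z)-\langle y,A(\hat x-z)\rangle\}.
\end{equation}
For \eqref{bp}, $\nabla f^*$ is the soft shrinkage $S_\lambda(p)=\operatorname{sign}(p)\max(|p|-\lambda,0)$. The general scheme of \cite{WYZ} starts from $x_0=x_0^*=0$ and, for weight vectors $\eta_k$, computes
\begin{equation}\label{shsk}
x_{k+1}^*=x_k^*+\frac{\eta_k^T(b-Ax_k)}{\|A^T\eta_k\|^2}A^T\eta_k,\qquad x_{k+1}=S_\lambda(x_{k+1}^*).
\end{equation}

\begin{lemma}\label{barrier}
Let the solution $\hat x$ of \eqref{bp} have $s\ge1$ nonzero entries. For every choice of the weight vectors in \eqref{shsk}, the support of $x_k$ can contain that of $\hat x$ only if
$$
k>\frac{s\lambda^2}{2\lambda\|\hat x\|_1+\|\hat x\|^2}.
$$
\end{lemma}
\begin{proof}
By \cite[Lemma 2.3]{WYZ}, step $i$ lowers the Bregman distance by at least $\frac12\|x_{i+1}^*-x_i^*\|^2$. The initial distance is $f(\hat x)$, so the Cauchy--Schwarz inequality gives $\|x_k^*\|^2\le 2kf(\hat x)$. If $x_k$ has at least $s$ nonzero entries, then $\|x_k^*\|^2>s\lambda^2$.
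\end{proof}

If the nonzero entries of $\hat x$ have equal magnitude at most $\lambda$, then at least $\lambda/(3|\hat x|_{\min})$ steps are needed for every matrix and every weight rule. The scheme itself must therefore be modified. The modification is described in Algorithm \ref{sweep}.

\begin{algorithm}[!htbp]
\caption{The sweep}\label{sweep}
\begin{algorithmic}[1]
\State \textbf{Input:} $y\in\mathbb{R}^m$, $\sigma>0$ and an integer depth $L\ge0$.
\State Set $x=\nabla f^*(A^Ty)$, $v_{-1}=y$ and $r_{-1}=0$.
\For{$j=0,1,\ldots,L$}
\State Set $\tau_j=2^{L-j}$, $\beta_j=\sigma^2/\tau_j$ and $f_j=f+\frac{\tau_j-1}{2}\|\cdot-x\|^2$.
\State Find $v_j$ such that the vectors
$$
z_j=\nabla f_j^*(A^Tv_j),\qquad r_j=b-Az_j,\qquad d_j=\beta_j(v_j-v_{j-1})-r_j
$$
\Statex \qquad\quad pass the test
\begin{equation}\label{test}
\|d_j\|\le\tfrac12\|r_j-r_{j-1}\|.
\end{equation}
\EndFor
\State \textbf{Output:} $y^+=v_L$ and $x^+=z_L$.
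\end{algorithmic}
\end{algorithm}

Since $f_L=f$, the output again has the form $x^+=\nabla f^*(A^Ty^+)$. For $j<L$, the map $\nabla f_j^*$ is evaluated by a proximal map of $f$. In the case of \eqref{bp},
$$
z_j=S_{\lambda/\tau_j}\Big(x+\frac{A^Tv_j-x}{\tau_j}\Big),
$$
so the threshold starts at $2^{-L}\lambda$ and is doubled until it returns to $\lambda$. The computation of $v_j$ is deferred to Section \ref{sec:3}. Write $u_j=z_j-x$.

\begin{lemma}\label{mono}
For $1\le j\le L$, the vectors of Algorithm \ref{sweep} satisfy
\begin{align}
\|r_j\|^2-\sigma^2\|u_j\|^2&\le\|r_{j-1}\|^2-\sigma^2\|u_{j-1}\|^2,\label{m1}\\
\|r_j\|^2&\le\|r_{j-1}\|^2+\tfrac12\sigma^2\|u_{j-1}\|^2.\label{m2}
\end{align}
\end{lemma}
\begin{proof}
The vector $p_j=A^Tv_j-(\tau_j-1)u_j$ belongs to $\partial f(z_j)$. Put $\Delta=z_j-z_{j-1}$. Since $\tau_{j-1}-\tau_j=\tau_j$,
$$
p_j-p_{j-1}=\frac1{\beta_j}A^T(r_j+d_j)+\tau_ju_{j-1}-(\tau_j-1)\Delta .
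$$
By \eqref{sm}, the inner product of this vector with $\Delta$ is at least $\|\Delta\|^2$. Multiplying by $\beta_j$, and using $\beta_j\tau_j=\sigma^2$ and $A\Delta=r_{j-1}-r_j$, gives
$$
\langle r_j+d_j,r_j-r_{j-1}\rangle\le\sigma^2\big(\langle u_{j-1},\Delta\rangle-\|\Delta\|^2\big).
$$
By \eqref{test}, the left-hand side is at least
$$
\langle r_j,r_j-r_{j-1}\rangle-\tfrac12\|r_j-r_{j-1}\|^2=\tfrac12\big(\|r_j\|^2-\|r_{j-1}\|^2\big).
$$
Therefore
$$
\|r_j\|^2-\|r_{j-1}\|^2\le\sigma^2\big(2\langle u_{j-1},\Delta\rangle-2\|\Delta\|^2\big).
$$
The last bracket equals $\|u_j\|^2-\|u_{j-1}\|^2-3\|\Delta\|^2$, which proves \eqref{m1}. It also equals $\frac12\|u_{j-1}\|^2-\frac12\|u_{j-1}-2\Delta\|^2$, which proves \eqref{m2}.
\end{proof}

Inequality \eqref{m1} says that, however many stages are performed, the residual can grow only as far as the iterate moves away from $x$. The next lemma bounds this movement by the sensitivity of the problem.

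\begin{lemma}\label{half}
Let $\delta,R>0$, and suppose that the input of Algorithm \ref{sweep} satisfies
$$
\|b-Ax\|\le\delta,\qquad \|\xi\|\le\frac{\delta}{16},\qquad \sigma=\frac{\delta}{8R},\qquad D(y)\le2^LR^2 .
$$
\begin{itemize}
\item[(i)] If $R\ge\omega(\delta)$, then
\begin{equation}\label{acc}
\|r_j\|\le\delta/2\quad\text{and}\quad\|u_j\|\le2R\qquad\text{for } 0\le j\le L.
\end{equation}
\item[(ii)] Whenever \eqref{acc} holds, $D(y^+)\le2^{L+4}R^2$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Since $x=X(Ax)$, it holds that $\|x-\hat x\|\le R$. It is first shown that
\begin{equation}\label{imp}
\|r_j\|\le\delta\quad\Longrightarrow\quad\|u_j\|\le2R.
\end{equation}
Let $w=X(Az_j)$. Then $f(w)\le f(z_j)$ and $f_j(z_j)\le f_j(w)$. If $\tau_j>1$, adding these inequalities gives $\|u_j\|\le\|w-x\|$. If $\tau_j=1$, then $z_j=w$ and the same bound holds. When $\|r_j\|\le\delta$, the definition of $\omega$ gives $\|w-\hat x\|\le R$, and \eqref{imp} follows.

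Next consider stage $0$. The inclusion $A^Tv_0\in\partial f_0(z_0)$ and formula \eqref{D} give
$$
f_0(\hat x)-f_0(z_0)-\langle v_0,A(\hat x-z_0)\rangle\ge0,\qquad
f(\hat x)-f(z_0)-\langle y,A(\hat x-z_0)\rangle\le D(y).
$$
Subtracting and using $f_0(z_0)\ge f(z_0)$ yields
$$
\langle v_0-y,A(\hat x-z_0)\rangle\le D(y)+\frac{\tau_0}{2}\|\hat x-x\|^2\le\frac32\tau_0R^2 .
$$
Here $A(\hat x-z_0)=r_0-\xi$, $\beta_0(v_0-y)=r_0+d_0$ and $\|d_0\|\le\frac12\|r_0\|$. Hence
$$
\frac12\|r_0\|^2-\frac32\|r_0\|\|\xi\|\le\langle r_0+d_0,r_0-\xi\rangle\le\frac32\sigma^2R^2=\frac{3\delta^2}{128}.
$$
Thus $\|r_0\|(\|r_0\|-\frac3{16}\delta)\le\frac3{64}\delta^2$, which implies $\|r_0\|\le\frac38\delta$. Together with \eqref{imp}, this proves \eqref{acc} for $j=0$.

Suppose that \eqref{acc} holds for $j-1$. By \eqref{m2}, $\|r_j\|^2\le\delta^2/4+\delta^2/32<\delta^2$, so $\|u_j\|\le2R$ by \eqref{imp}. Summing \eqref{m1} over the first $j$ stages now gives
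$$
\|r_j\|^2\le\|r_0\|^2+\sigma^2\|u_j\|^2\le\frac{9}{64}\delta^2+\frac{4}{64}\delta^2<\frac{\delta^2}{4},
$$
which completes the induction.

(ii) Put $f_{-1}=f$ and, for $-1\le j\le L$,
$$
E_j=\max_z\{f(\hat x)-f_j(z)-\langle v_j,A(\hat x-z)\rangle\}.
$$
Then $E_{-1}=D(y)$ and $E_L=D(y^+)$. For $j\ge0$, the maximum defining $E_j$ is attained at $z_j$. Inserting $z_j$ into the maximum defining $E_{j-1}$ gives
$$
\begin{aligned}
E_j-E_{j-1}&\le f_{j-1}(z_j)-f_j(z_j)-\frac{\tau_j}{\sigma^2}\langle r_j+d_j,r_j-\xi\rangle\\
&\le\tau_j\Big(\frac12\|u_j\|^2+\frac{\|d_j+\xi\|^2}{4\sigma^2}\Big),
\end{aligned}
$$
where $-\langle p,q\rangle\le\frac14\|p-q\|^2$ has been used. By \eqref{test} and \eqref{acc}, $\|d_j+\xi\|\le\frac9{16}\delta$. The last bracket is therefore at most $(2+\frac{81}{16})R^2\le\frac{15}2R^2$. Since $\sum_j\tau_j<2^{L+1}$, it follows that $D(y^+)\le D(y)+15\cdot2^LR^2\le2^{L+4}R^2$.
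\end{proof}

The Bregman distance, which carries the factor $\varrho$ in the earlier analyses, enters Lemma \ref{half} only through the depth $L$, and hence only through its logarithm. The parameter $\sigma$, which will determine the cost of a stage, depends on $\omega(\delta)/\delta$ alone.

\section{The residual-based sweeping method}\label{sec:3}
\quad This section gives three ways of carrying out a stage. The complete method is then stated, and its convergence is proved first for \eqref{gen} and then for \eqref{bp}.

Fix a stage $j$ and write $\tau=\tau_j$ and $\beta=\beta_j$. The vector $d_j$ is the gradient at $v_j$ of
$$
G(v)=f_j^*(A^Tv)-\langle b,v\rangle+\frac\beta2\|v-v_{j-1}\|^2 .
$$
This function is $\beta$-strongly convex and has a $\beta Q$-Lipschitz gradient, where $Q=1+\|A\|^2/\sigma^2$. All stages thus share the same condition bound $Q$, whatever $f$ is.

Up to a constant, $G$ is the dual objective of minimizing $f_j(z)+\frac\tau2\|w\|^2$ subject to $Az+\sigma w=b+\beta v_{j-1}$. The residual of this augmented system is $\rho=-\nabla G(v)$. The surrogate hyperplane step \eqref{shsk} for it reads
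\begin{equation}\label{step}
v\leftarrow v+\frac{\tau\,\eta^T\rho}{\|A^T\eta\|^2+\sigma^2\|\eta\|^2}\,\eta .
\end{equation}
Let $a_i^T$ be the rows of $A$, and put $Q_F=m+\|A\|_F^2/\sigma^2$. Each of the following implementations starts from $v^0=v_{j-1}+r_{j-1}/\beta$.
\begin{itemize}
\item[(R)] \emph{Residual-based.} Apply \eqref{step} with $\eta=\rho$ until \eqref{test} holds.
\item[(K)] \emph{Randomized.} Apply \eqref{step} with the $i$th unit vector, where $i$ is drawn with probability proportional to $\|a_i\|^2+\sigma^2$. Check \eqref{test} after each batch of $\lceil Q_F\ln(32Q^2)\rceil$ steps.
\item[(A)] \emph{Accelerated.} With $N=\lceil4\sqrt Q\rceil$, apply $N$ steps of the fast gradient method to $G$, followed by $N$ steps of the method OGM-G of Kim and Fessler.
\end{itemize}

Both methods in (A) use one residual $\rho$ per step, and only the following guarantees are needed. Let $G$ be convex with a $\Lambda$-Lipschitz gradient and a minimizer $v^\star$, and let $v'$ be the result of $N$ steps from $v$. For the fast gradient method \cite[Theorem 4.4]{BT} and for OGM-G \cite{KF}, respectively,
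\begin{equation}\label{cited}
G(v')-G(v^\star)\le\frac{2\Lambda\|v-v^\star\|^2}{(N+1)^2},\qquad
\|\nabla G(v')\|^2\le\frac{4\Lambda\,(G(v)-G(v^\star))}{(N+1)^2}.
\end{equation}
Below, a \emph{product} means a multiplication by $A$ or $A^T$. Each product or row access is accompanied by $O(1)$ vector operations and evaluations of $\nabla f_j^*$.

\begin{lemma}\label{inner}
A stage of Algorithm \ref{sweep} takes $O(\sqrt Q)$ products with (A), $O(Q\log(2Q))$ products with (R), and $O(Q_F\log(2Q))$ row accesses in expectation with (K).
\end{lemma}
\begin{proof}
Let $v^\star$ minimize $G$, and put $\zeta=\|v^0-v^\star\|$. For a candidate $v$, let $d=\nabla G(v)$ and $r=b-A\nabla f_j^*(A^Tv)$. Then $\beta(v-v^0)=d+r-r_{j-1}$, and strong convexity gives $\beta\|v-v^\star\|\le\|d\|$. Hence $\beta\zeta\le2\|d\|+\|r-r_{j-1}\|$, and \eqref{test} holds as soon as
\begin{equation}\label{suff}
\|\nabla G(v)\|\le\beta\zeta/4 .
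\end{equation}
For (A), the bounds \eqref{cited} with $\Lambda=\beta Q$ give $\|\nabla G(v)\|\le2\sqrt2\,\beta Q\zeta/(N+1)^2$, which implies \eqref{suff}.

Since $\nabla f_j^*$ is $1/\tau$-Lipschitz, the step \eqref{step} lowers $G$ by at least
$$
\frac\tau2\cdot\frac{(\eta^T\rho)^2}{\|A^T\eta\|^2+\sigma^2\|\eta\|^2}.
$$
This quantity is at least $\|\rho\|^2/(2\beta Q)$ for (R), and its mean is $\|\rho\|^2/(2\beta Q_F)$ for (K). The gap $\Gamma(v)=G(v)-G(v^\star)$ satisfies
$$
2\beta\,\Gamma(v)\le\|\nabla G(v)\|^2\le2\beta Q\,\Gamma(v),\qquad \Gamma(v^0)\le\beta Q\zeta^2/2 .
$$
After $N$ steps of (R), it follows that $\|\nabla G(v)\|^2\le\beta^2Q^2\zeta^2e^{-N/Q}$. Thus \eqref{suff} holds once $N\ge2Q\ln(4Q)$.

For (K), the same bound holds in expectation with $e^{-N/Q_F}$ in place of $e^{-N/Q}$. By Markov's inequality, \eqref{suff} fails after $t\ge1$ batches with probability at most $16Q^2(32Q^2)^{-t}\le2^{-t}$. The expected number of batches is therefore at most $2$. The initialization and each test take $O(m)$ row accesses, and $m\le Q_F$.
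\end{proof}

Condition \eqref{acc} can be checked during the computation, so $\omega(\delta)$ need not be known. The resulting method is described in Algorithm \ref{outer}. Any upper bound on $\|A\|$ may be used, provided that it also replaces $\|A\|$ in the estimates.

\begin{algorithm}[!htbp]
\caption{The sweeping surrogate hyperplane method}\label{outer}
\begin{algorithmic}[1]
\State \textbf{Input:} $y_0$, $x_0=\nabla f^*(A^Ty_0)$, and positive bounds $\delta_0\ge\|b-Ax_0\|$, $B_0\ge D(y_0)$.
\For{$k=0,1,2,\ldots$}
\For{$i=0,1,2,\ldots$}
\State Set $R=2^i\delta_k/\|A\|$ and $\sigma=\delta_k/(8R)$.
\State Set $L=\max\{0,\lceil\log_2(B_k/R^2)\rceil\}$.
\State Run Algorithm \ref{sweep} with the input $(y_k,\sigma,L)$.
\State Leave this loop if \eqref{acc} holds with $\delta=\delta_k$.
\EndFor
\State Set $y_{k+1}=y^+$, $x_{k+1}=x^+$, $\delta_{k+1}=\delta_k/2$ and $B_{k+1}=2^{L+4}R^2$.
\EndFor
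\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let $f$ be proper, closed and $1$-strongly convex, and let $\omega(\delta_0)<\infty$. For every $k$ with $\delta_k\ge16\|\xi\|$, iteration $k$ of Algorithm \ref{outer} ends with
$$
\|b-Ax_{k+1}\|\le\delta_{k+1}=2^{-k-1}\delta_0,\qquad \|x_{k+1}-\hat x\|\le\omega(\delta_{k+1}).
$$
Put $\kappa_k=\kappa(\delta_k)$ and $\ell_k=k+\log(2\kappa_0+\|A\|^2B_0/\delta_0^2)$. The cost of this iteration is
\begin{itemize}
\item[(A)] $O(\kappa_k\ell_k)$ products,
\item[(R)] $O(\kappa_k^2\log(2\kappa_k)\,\ell_k)$ products,
\item[(K)] $O\big((m\log(2\kappa_k)+\kappa_k^2\|A\|_F^2/\|A\|^2)\log(2\kappa_k)\,\ell_k\big)$ row accesses in expectation.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $\|b-Ax_k\|\le\delta_k$ and $D(y_k)\le B_k$, as is true for $k=0$. Every trial in iteration $k$ has $2^LR^2\ge B_k$, so Lemma \ref{half} applies to it. By part (i), the loop is left at the latest when $2^i\ge\kappa_k$. Hence every trial has $2^i<2\kappa_k$.

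The accepted trial gives $\|b-Ax_{k+1}\|\le\delta_{k+1}$ by \eqref{acc}, and $D(y_{k+1})\le B_{k+1}$ by part (ii). This closes the induction. The error bound follows from $x_{k+1}=X(Ax_{k+1})$.

The function $\delta\kappa(\delta)$ is nondecreasing, so every trial has $R\le2\bar R$, where $\bar R=\kappa_0\delta_0/\|A\|$. The choice of $L$ gives $B_{k+1}\le\max\{32B_k,16R^2\}$, and therefore
$$
B_k\le32^k\max\{B_0,2\bar R^2\}.
$$
Since $R\ge2^{-k}\delta_0/\|A\|$, each trial has $L+1=O(\ell_k)$ stages. In trial $i$,
$$
Q=1+64\cdot4^i,\qquad Q_F=m+64\cdot4^i\|A\|_F^2/\|A\|^2 .
$$
Summing the costs in Lemma \ref{inner} over all $i$ with $2^i<2\kappa_k$ completes the proof.
\end{proof}

Theorem \ref{main} does not even require a Lagrange multiplier to exist, and it is not restricted to Lipschitz stability. If $\omega(\delta)\le C\delta^\theta$ with $0\le\theta\le1$, then iteration $k$ takes $O((1+C\|A\|\delta_k^{\theta-1})\ell_k)$ products with (A).

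To compare the theorem with \eqref{old}, the sensitivity is now bounded for separable objectives. The bound is of classical type: see \cite{Ste} for weighted least squares and \cite{HS} for the exchange argument.

\begin{lemma}\label{sep}
If $f$ is a sum of convex functions of the single coordinates, then
$$
\|X(c)-X(c')\|\le\frac{\|c-c'\|}{\tilde\sigma_{\min}(A)}\qquad\text{for all } c,c'\in A(\dom f).
$$
In particular, $\kappa\le\tilde\kappa$.
\end{lemma}
\begin{proof}
Let $x=X(c)$, $x'=X(c')$ and $e=x-x'$. The vector $e$ belongs to the polyhedron
$$
P=\{z\mid Az=c-c',\ \ z_ie_i\ge0\text{ for all } i,\ \ z_i=0\text{ whenever } e_i=0\}.
$$
Suppose that $P$ has a recession direction $z\ne0$, scaled so that $|z_i|\le|e_i|$ for all $i$. The numbers $x_i-z_i$ and $x_i'+z_i$ lie between $x_i'$ and $x_i$, and their sum is $x_i+x_i'$. Convexity in each coordinate gives
$$
f(x-z)+f(x'+z)\le f(x)+f(x').
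$$
Since $Az=0$, this contradicts the uniqueness of the minimizers $x$ and $x'$. Hence $P$ is bounded, and $e$ is a convex combination of its vertices. The columns of $A$ on the support of a vertex are linearly independent, so every vertex has norm at most $\|c-c'\|/\tilde\sigma_{\min}(A)$.
\end{proof}

For \eqref{bp}, the numbers $B_k$ can be dispensed with. Let $\mu\ge0$ be any known lower bound on $|\hat x|_{\min}$, the value $\mu=0$ being allowed. The depth in Algorithm \ref{outer} is then chosen as
\begin{equation}\label{depth}
L=\Big\lceil\log_2\Big(1+\frac{2\lambda}{\max\{\mu,R/\sqrt n\}}\Big)\Big\rceil .
\end{equation}

\begin{theorem}\label{thmbp}
Apply Algorithm \ref{outer} to \eqref{bp} with $b\ne0$, $y_0=0$, $\delta_0=\|b\|$ and the depth \eqref{depth}. Then the conclusions of Theorem \ref{main} hold with $\ell_k=\ell(\delta_k)$, where
$$
\ell(\delta)=\log\Big(2+\frac{\lambda}{\max\{\mu,\ \delta/(\sqrt n\|A\|)\}}\Big).
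$$
In particular, for exact data and $0<\varepsilon\le\frac12$, implementation (A) finds a point $x=S_\lambda(A^Ty)$ with $\|b-Ax\|\le\varepsilon\|b\|$ and $\|x-\hat x\|\le\kappa\varepsilon\|\hat x\|$ after
$$
O\big(\kappa\ \ell(\varepsilon\|b\|)\,\log(1/\varepsilon)\big)
$$
products, where $\kappa\le\tilde\kappa$.
\end{theorem}
\begin{proof}
Lemma \ref{sep} shows that $\omega(\delta_0)<\infty$ and $\kappa\le\tilde\kappa$. Let $x=S_\lambda(A^Ty)$ and $e=x-\hat x$. Then $A^Ty=x+\lambda q$ for some $q\in\partial\|x\|_1$, and
$$
D(y)=\frac12\|e\|^2+\lambda\sum_i\big(|\hat x_i|-q_i\hat x_i\big).
$$
A term of the sum vanishes if $\hat x_i=0$ or $x_i\hat x_i>0$. Otherwise, it is at most $2|\hat x_i|$, and $\mu\le|\hat x_i|\le|e_i|$. The sum is therefore at most $2\sqrt n\|e\|$, and also at most $2\|e\|^2/\mu$ when $\mu>0$.

In a trial with $R\ge\omega(\delta_k)$, it holds that $\|x_k-\hat x\|\le R$. Hence $D(y_k)\le2^LR^2$ by \eqref{depth}, and the trial is accepted by Lemma \ref{half}(i). Every trial has $R\ge\delta_k/\|A\|$, so that $L+1=O(\ell(\delta_k))$. The costs are now summed as in the proof of Theorem \ref{main}.

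For the last assertion, perform the $\lceil\log_2(1/\varepsilon)\rceil$ iterations with $\delta_k>\varepsilon\|b\|$, and use $\kappa_k\le\kappa$ and $\|b\|\le\|A\|\|\hat x\|$.
\end{proof}

Table \ref{tab} compares the bounds for $\mu=|\hat x|_{\min}$. The row (R) shows that the polynomial dependence on $\varrho$ is removed by the sweep itself, without momentum. With $\mu=0$, the method needs no information about the solution, and the bound $O(\tilde\kappa\,\ell(\varepsilon\|b\|)\log(1/\varepsilon))$ does not involve $|\hat x|_{\min}$ at all.

\begin{table}[!htbp]
\centering
\caption{Products per digit of accuracy for problem \eqref{bp}, where $\kappa\le\tilde\kappa$.}\label{tab}
\begin{tabular}{lc}
\hline
Method & Order of the bound\\ \hline
Residual-based surrogate hyperplane \cite{WYZ} & $\tilde\kappa^2\varrho$\\
Restarted acceleration with a single block \cite{TNL} & $\tilde\kappa\sqrt\varrho$\\
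Sweeping, implementation (R) & $\kappa^2\log(2\kappa)\log(1+\varrho)$\\
Sweeping, implementation (A) & $\kappa\log(1+\varrho)$\\ \hline
\end{tabular}
\end{table}

\section{Applications and optimality}\label{sec:4}
\quad This section applies the theory to two classes of problems and then compares it with a lower bound. Implementation (A) is used throughout. The results are theoretical, and no numerical experiments are reported.

By Theorem \ref{main} and Lemma \ref{sep}, a separable objective affects the cost only through a logarithm. It may therefore contain a very large linear term, which covers linear programming.

\begin{corollary}\label{lp}
Suppose that the linear program $\min\{g^Tx\mid Ax=b,\ 0\le x\le h\}$ is feasible, with optimal value $\mathrm{opt}$, and let $0<\varepsilon\le\frac12$. A point $x$ with
$$
0\le x\le h,\qquad \|Ax-b\|\le\varepsilon\|A\|\|h\|,\qquad g^Tx\le\mathrm{opt}+\varepsilon\|g\|\|h\|,
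$$
which lies within distance $\varepsilon\|h\|$ of the feasible set, is reached by Algorithm \ref{outer} after $O(\tilde\kappa\log^2(\tilde\kappa/\varepsilon))$ products.
\end{corollary}
\begin{proof}
It may be assumed that $h\ne0$ and $g\ne0$, since a zero cost can be replaced by any other. Put $\gamma=\|h\|/(\varepsilon\|g\|)$. Let $f(x)=\gamma g^Tx+\frac12\|x\|^2$ on the box and $f=+\infty$ outside it. Each $\nabla f_j^*$ is then evaluated by coordinatewise clipping. Comparing $\hat x=X(b)$ with an optimal point of the linear program gives
$$
g^T\hat x\le\mathrm{opt}+\frac{\|h\|^2}{2\gamma}=\mathrm{opt}+\frac\varepsilon2\|g\|\|h\|.
$$
Take $y_0=0$. Both $x_0$ and $\hat x$ lie in the box, and $D(0)=f(\hat x)-f(x_0)$. Hence $\delta_0=\|A\|\|h\|$ and $B_0=2\|h\|^2/\varepsilon$ are valid inputs.

For $k=\lceil\log_2(2\tilde\kappa/\varepsilon)\rceil$, Lemma \ref{sep} gives $\|x_k-\hat x\|\le\delta_k/\tilde\sigma_{\min}(A)\le\varepsilon\|h\|/2$, so $x_k$ has all the stated properties. By Theorem \ref{main}, each of these $k$ iterations takes $O(\tilde\kappa\log(\tilde\kappa/\varepsilon))$ products.
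\end{proof}

The entries of the inverse of a nonsingular square submatrix of $A$ are bounded by the circuit imbalance $\chi$ of $(A,I)$, so that $\tilde\kappa\le m\chi\|A\|$. Apart from logarithms, Corollary \ref{lp} is thus linear in the circuit imbalance, whereas the bound of \cite{CHTV} is cubic in it and has larger dimensional factors. For totally unimodular matrices, $\chi=1$ and the cost is $O(m\|A\|\log^2(m\|A\|/\varepsilon))$. The bound of \cite{Hin} for the restarted primal--dual method on this class grows polynomially with the entries of $b$ and $g$.

For dense underdetermined matrices, $\tilde\kappa$ can be exponentially large while $\kappa$ is small. Suppose that $A$ has the robust null space property
\begin{equation}\label{nsp}
\|e_T\|\le\frac{\|e_{T^c}\|_1}{4\sqrt s}+\alpha\|Ae\|\qquad\text{for all } e\in\mathbb{R}^n,\ |T|\le s,
\end{equation}
where $1\le s\le n$. The following estimate of $\omega$ adapts the known stability argument for equality constrained $\ell_1$ minimization \cite{Woj,FR}.

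\begin{corollary}\label{cs}
Let \eqref{nsp} hold, let $\hat x$ have at most $s$ nonzero entries, and let $\lambda\ge\|\hat x\|_\infty$ and $b=A\hat x+\xi$. Put $M=\sqrt{n/s}\,\|A^\dagger\|+2\alpha$. If $\delta>0$ and $16\|\xi\|\le\delta\le\|b\|/2$, then the method of Theorem \ref{thmbp} reaches $\|x_k-\hat x\|\le3M\delta$ after
$$
O\big(M\|A\|\,\ell(\delta)\log(\|b\|/\delta)\big)
$$
products.
\end{corollary}
\begin{proof}
Let $e=X(c)-\hat x$, $w=A^\dagger Ae$ and $S=\operatorname{supp}(\hat x)$. Since $Aw=Ae$, it holds that $f(\hat x+e)\le f(\hat x+w)$. With $\lambda\ge\|\hat x\|_\infty$, this gives
$$
\lambda\|e_{S^c}\|_1-2\lambda\|e_S\|_1+\tfrac12\|e\|^2\le2\lambda\|w\|_1+\tfrac12\|w\|^2 .
$$
Let $T$ index the $s$ largest entries of $e$ in absolute value, and put $a=\|e_T\|$ and $t=\|w\|_1/\sqrt s$. As $\|w\|\le\|e\|$, it follows that
$$
\|e_{T^c}\|_1\le\|e_{S^c}\|_1\le2\sqrt s\,(a+t).
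$$
Now \eqref{nsp} yields $a\le t+2\alpha\|Ae\|\le M\|Ae\|$. Since $\|e_{T^c}\|_\infty\le a/\sqrt s$,
$$
\|e\|^2\le a^2+2a(a+t)\le5M^2\|Ae\|^2 .
$$
Hence $\omega(\delta')\le\sqrt5M(\delta'+\|\xi\|)\le3M\delta'$ for every $\delta'\ge\delta$. Also $M\|A\|\ge1$. The assertion follows by applying Theorem \ref{thmbp} to the iterations with $\delta_k>\delta$.
\end{proof}

For example, let $A$ have independent $N(0,1/m)$ entries with $n\ge2m$, and let $s\ge1$ be a sufficiently small constant multiple of $m/\log(en/m)$. With probability $1-e^{-\Omega(m)}$, property \eqref{nsp} holds with $\alpha=O(1)$, and both $\|A\|$ and $1/\|A^\dagger\|$ are of order $\sqrt{n/m}$ \cite[Theorem 6.13 and Chapter 9]{FR}. Then $M\|A\|=O(\sqrt{(n/m)\log(en/m)})$, which is a constant for a fixed aspect ratio.

Finally, the dependence on $\kappa$ cannot be improved. It is proved in \cite{DEM} that an algorithm which accesses $A$ through products with $A$ and $A^T$, even a randomized one, needs $\Omega(K\log(1/\varepsilon))$ products in the worst case to solve a nonsingular system of condition number at most $K$ to relative residual $\varepsilon$. For such a matrix and every $\lambda$, problem \eqref{bp} has $X(c)=A^{-1}c$ and $\kappa=\tilde\kappa=\|A\|\|A^{-1}\|$. Theorem \ref{thmbp} is therefore optimal in the worst case up to the single factor $\ell(\varepsilon\|b\|)$.

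\section{Conclusion}\label{sec:5}
\quad A sweeping surrogate hyperplane method has been constructed for linearly constrained problems with a strongly convex objective. Up to one logarithm per halving of the residual, its cost is the sensitivity of the solution to the right-hand side, as it is for linear equations. This replaces the stagnation factor of the sparse Kaczmarz method by its logarithm, and it gives a first-order bound for linear programming that depends only on the matrix and the accuracy. Whether the remaining logarithm must be paid at every halving, or only once, is left open.

\end{document}
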